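# Prescribed-Time Disturbance Rejection for Fully Actuated Nonlinear Systems using an Excitation-Free Experience-Replay Observer with a Sharp Noise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—An observer that does not know the exosystem behind a disturbance must learn from noisy data. This paper bounds the cost of that learning and improves the finite-time rejection theorem of Li, Vahidi-Moghaddam, Modares and Sun in two ways. 1) For a fully actuated plant with exact state measurements, the tracking error is zero from a prescribed time on. This holds for every linear exosystem, with no rank condition and no bound on the order, frequencies or amplitudes. 2) The observer has a sharp bound under noise of size $\delta$. Let $\gamma\delta$ be the least worst-case error of an observer that knows the exosystem matrix, treats the channels separately, and sees $\theta$ time units of data. An infinite-dimensional linear program that knows $\delta$, but not the exosystem, and sees $2\theta+\ell$ time units has error at most $6\max\{\gamma,2/\ell\}\delta$, plus a term due to evaluating the plant model at the noisy state. For $0<\ell<\theta$, no observer achieves a factor below 6 over all linear exosystems. With fewer than $2\theta$ time units, no constant factor is possible, even for sums of sinusoids. The upper bound extends to every convex, symmetric, shift-invariant disturbance class.

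**Index Terms**—Nonlinear systems, disturbance observer, experience replay, measurement noise, prescribed-time control.

## I. Introduction

Many persistent disturbances are outputs of a linear exosystem whose order and frequencies are unknown. A controller can cancel such a disturbance only after inferring it from the measured state. This raises two questions: how soon can the cancellation be exact, and how strongly must measurement noise be amplified?

Adaptive internal models give asymptotic answers. Marino and Santosuosso [2] obtain exponential regulation of discrete-time linear plants from a bound on the number of sinusoids. For nonlinear plants, He and Huang [3] prove asymptotic disturbance estimation without persistent excitation, and exponential convergence with it. Harandi [4] proves asymptotic rejection when the amplitudes and frequencies vary.

Finite-time frequency estimation for a given number of harmonics is studied in [5]. Li, Vahidi-Moghaddam, Modares and Sun [1] combine integral experience replay [6] with a sliding mode controller. Their main theorem gives finite-time tracking, but it needs exact measurements and a rank condition on the stored data. Its settling time depends on the disturbance and the initial state, and the disturbance estimate converges only exponentially.

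Bounded noise is well understood when the disturbance class is known. Robust exact differentiators [7], the optimal differentiators of [8], and the linear programming differentiator of [9] all use a known derivative bound. For unknown signal structure, the closest work is statistical. Juditsky and Nemirovski [10] and Ostrovskii [11] fit a norm-constrained convolution filter to data in Gaussian noise. Their guarantees lose factors that depend on the window length and on the order or the filter norm.

This paper replaces the replay update of [1] by a linear program over linear observers. The program uses a window of length $2\theta+\ell$ and needs either the noise level or a bound on the optimal noise gain. The results are as follows.

1. In each channel, the error is within a factor 6 of the best error attainable in time $\theta$ with knowledge of the disturbance class, subject to a floor $2\delta/\ell$ and a model-mismatch term (Theorem 1). For exosystems with suitable prior bounds, a finite program gives a factor arbitrarily close to 6 (Theorem 2).
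2. For $\ell<\theta$, the factor 6 is optimal over exosystems with unrestricted spectrum. No constant factor is possible with a window shorter than $2\theta$, even for harmonic exosystems (Theorem 3).
3. For fully actuated plants, noise-free tracking is exact from a prescribed time on, with no information about the exosystem. Noise bounds hold globally for Lipschitz drift and constant input matrix, and otherwise for bounded signals and small noise (Theorem 4).

To our knowledge, neither the exosystem-independent factor nor its sharpness has appeared before. Fitting a filter and exploiting the commutation of convolutions are ideas from [10]. Pairwise comparison of commuting estimators is the idea of Goldenshluger and Lepski [12].

*Notations:* $|\cdot|$ is the maximum norm, and $\|\phi\|_I=\sup_I|\phi|$. A *kernel* is a finite signed measure $\mu$ on $[0,\theta]$. Its total variation is $\|\mu\|$, and $(\mu*\phi)(s)=\int\phi(s-a)\,d\mu(a)$. The Chebyshev polynomial of degree $d$ is $\mathsf T_d$. For a matrix of full row rank, $g^+=g^T(gg^T)^{-1}$. Derivatives at switching times are right derivatives.

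## II. An Integral Regressor Form and a Benchmark for Disturbance Observers

The plant and its measurement are

$$\dot x=f(x)+g(x)u+w,\qquad y=x+\nu, \tag{1}$$

with $x\in\mathbb R^n$ and piecewise continuous input $u$. The main case is

$$w=D\varepsilon_T,\qquad \dot\varepsilon_T=S\varepsilon_T, \tag{2}$$

where the real matrices $D$ and $S$, and the size $d$ of $S$, are unknown.

**Assumption 1.** The maps $f$ and $g$ are known and locally Lipschitz. The noise $\nu$ is continuous, and $|\nu|\le\delta$.

**Assumption 2.** Each component of $w$ lies in a set $\mathcal C$ of continuous functions $\mathbb R\to\mathbb R$ that is convex, symmetric about zero, and invariant under all time shifts. The set $\mathcal C$ is unknown.

**Remark 1.** For (2), take $\mathcal C=\mathcal V_S$, the space of real solutions of $p_S(d/dt)\phi=0$, where $p_S$ is the minimal polynomial of $S$. The eigenvalues are unrestricted. Signals with a given bound on a derivative also satisfy Assumption 2, as do sums of such classes.

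Define the measured regressor

$$\xi(t)=y(t)-\int_0^t\big(f(y)+g(y)u\big)\,ds .$$

By (1),

$$\xi(t)=x(0)+\int_0^t v\,ds+\nu(t),\qquad v=w+\eta, \tag{3}$$

where $\eta=f(x)-f(y)+(g(x)-g(y))u$. The mismatch $\eta$ vanishes when $\delta=0$, and $v$ is the signal that the controller must cancel. The observer treats each component separately, so signals are scalar until Section V unless stated otherwise.

The benchmark is the least worst-case error attainable in time $\theta$ when $\mathcal C$ and $\delta$ are known and $\eta=0$:

$$R_{\mathcal C}(\theta,\delta)=\inf_{\Psi}\ \sup_{F'\in\mathcal C,\ \|\nu\|_{[0,\theta]}\le\delta}\big|\Psi(F+\nu)-F'(\theta)\big| . \tag{4}$$

Here $\Psi$ ranges over all maps $C[0,\theta]\to\mathbb R$. For an exosystem, put $\mathcal W_S=\{F:F'\in\mathcal V_S\}$ and

$$\gamma_S(\theta)=\sup\{|F'(\theta)|:\ F\in\mathcal W_S,\ \|F\|_{[0,\theta]}\le1\}. \tag{5}$$

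This number is finite because $\mathcal W_S$ is a finite-dimensional space of analytic functions.

The first lemma is a form of Smolyak's theorem on linear optimal recovery; see [13].

**Lemma 1.** Let $\delta>0$ and $R=R_{\mathcal C}(\theta,\delta)<\infty$. There is a kernel $\mu$ of total mass zero, with $\|\mu\|\delta\le R$, such that

$$|(\mu*(F+\nu))(s)-F'(s)|\le R \tag{6}$$

whenever $F'\in\mathcal C$ and $\|\nu\|_{[s-\theta,s]}\le\delta$. For $\mathcal C=\mathcal V_S$, one has $R=\gamma_S(\theta)\delta$ and $\mu*F=F'$ for all $F\in\mathcal W_S$.

*Proof:* The pairs $(F+\nu,F'(\theta))$ in (4) form a convex symmetric set $\mathcal K\subset C[0,\theta]\times\mathbb R$. The function $\psi(\xi)=\sup\{z:(\xi,z)\in\mathcal K\}$ is concave. Taking $F=0$ shows that $\psi\ge0$ on the ball of radius $\delta$. Since $(0,z)\in\mathcal K$ implies $(0,-z)\in\mathcal K$, we also have $\psi(0)\le R$.

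Hence $\psi$ is continuous at $0$ and has a supergradient there, which is represented by a kernel $\mu$. By symmetry, $|z-(\mu*\xi)(\theta)|\le\psi(0)$ on $\mathcal K$. Therefore $R=\psi(0)$, and shift invariance gives (6).

Taking $F=0$ in (6) bounds $\|\mu\|$. Taking arbitrarily large constants $F$ shows that the mass is zero. For $\mathcal V_S$ one has $\psi(0)=\gamma_S(\theta)\delta<\infty$, so the same argument applies, and scaling $F$ in (6) gives $\mu*F=F'$. ∎

**Remark 2.** If $S$ has an eigenvalue $i\omega$ with $\omega$ real, as in [1], then $\gamma_S(\theta)\ge2/\theta$. To see this, take $F'(s)=\cos\omega(s-\theta)$ with $F(\theta/2)=0$.

## III. Experience-Replay Based Disturbance Observer without a Rank Condition

Fix $\theta,\ell>0$, and set

$$\tau=2\theta+\ell,\qquad I_t=[t-\theta-\ell,\ t].$$

At time $t\ge\tau$, the history stack is the record of $\xi$ on $[t-\tau,t]$. A candidate consists of a kernel $\mu$, a gain $m$ and a noise level $\beta$. It is replayed on the stack through the constraints

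$$\|\mu\|\le m,\qquad \Big|\xi(s)-\xi(s')-\int_{s'}^{s}\mu*\xi\Big|\le2\beta+m\beta(s-s')\quad\text{for all }s'\le s\text{ in }I_t . \tag{7}$$

One of the two scalars is fixed by the designer.

- **Tuning A (noise level known):** $\beta=\delta$ is fixed, and $m\ge2/\ell$ is free.
- **Tuning B (noise level unknown):** $m=M\ge2/\ell$ is fixed, and $\beta\ge0$ is free.

A triple $(\mu,m,\beta)$ that obeys the chosen tuning and (7) is called *feasible*. The estimate is

$$\hat w(t)=\inf\big\{(\mu*\xi)(t)+5m\beta:\ (\mu,m,\beta)\text{ feasible}\big\}. \tag{8}$$

In either tuning this is a linear program over measures. Except in Tuning A with $\delta=0$, the zero kernel is feasible when the free scalar is large enough. Feasibility in that remaining case is shown in Theorem 1(b).

The key fact is that two candidates that both explain the stored data must nearly agree at the present time.

**Lemma 2.** Let $(\mu_i,m_i,\beta_i)$, $i=1,2$, be feasible in the same tuning. Put $a_i=\mu_i*\xi$ and $r_i=m_i\beta_i$. Then

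$$|a_1(t)-a_2(t)|\le3(r_1+r_2)+2(\beta_1+\beta_2)\sqrt{m_1m_2}\le5(r_1+r_2). \tag{9}$$

Consequently, every feasible triple satisfies

$$|\hat w(t)-(\mu*\xi)(t)|\le5m\beta . \tag{10}$$

*Proof:* Let $A_i$ be a primitive of $a_i$ on $I_t$, and let $\phi_i=\xi-A_i$. Following McShane [14], define

$$b_i(s)=\min_{s'\in I_t}\{\phi_i(s')+\beta_i+r_i|s-s'|\}.$$

This function is $r_i$-Lipschitz, and (7) gives $|b_i-\phi_i|\le\beta_i$. Thus the auxiliary signal $X_i=A_i+b_i$ satisfies $|X_i-\xi|\le\beta_i$ on $I_t$.

On $[t-\ell,t]$, consider

$$\Phi=\mu_1*X_2-\mu_2*X_1 .$$

The derivative of $\mu_1*A_2-\mu_2*A_1$ is $\mu_1*\mu_2*\xi-\mu_2*\mu_1*\xi=0$. Hence $\Phi$ is Lipschitz with constant

$$m_1r_2+m_2r_1=m_1m_2(\beta_1+\beta_2).$$

Moreover,

$$|\Phi-(a_1-a_2)|\le m_1\beta_2+m_2\beta_1=r_1+r_2, \tag{11}$$

where the equality holds because $\beta_1=\beta_2$ or $m_1=m_2$.

Let $\lambda=2/\sqrt{m_1m_2}$, so that $\lambda\le\ell$. Applying (7) to both triples gives

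$$\Big|\frac1\lambda\int_{t-\lambda}^t(a_1-a_2)\Big|\le\frac{2(\beta_1+\beta_2)}{\lambda}+r_1+r_2 .$$

Compare $\Phi(t)$ with its mean over $[t-\lambda,t]$, and use (11) both at $t$ and under the mean. This yields

$$|a_1(t)-a_2(t)|\le3(r_1+r_2)+(\beta_1+\beta_2)\Big(\frac2\lambda+\frac{m_1m_2\lambda}2\Big),$$

which is the first inequality of (9). Its last term equals $4\sqrt{r_1r_2}$ in Tuning A and $2(r_1+r_2)$ in Tuning B, so the second inequality follows.

Finally, (9) gives $a_2(t)+5r_2\ge a_1(t)-5r_1$ for every second triple. Therefore $a_1(t)-5r_1\le\hat w(t)\le a_1(t)+5r_1$. ∎

**Lemma 3.** Regard $\hat w(t)$ as a function of the record in $C[t-\tau,t]$. It is $6M$-Lipschitz in Tuning B, and continuous in Tuning A with $\delta>0$.

*Proof:* Suppose the record changes by at most $\Delta$. In Tuning B, a feasible triple remains feasible when $\beta$ is replaced by $\beta+\Delta$. Its objective grows by at most $M\Delta+5M\Delta$. Exchanging the two records proves the first claim.

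In Tuning A, take a uniformly convergent sequence of records together with its limit. This family is bounded and equicontinuous, so one triple $(0,m_0,\delta)$ is feasible for all its members. By (9), a feasible triple has objective at least $\delta(2m-3m_0-4\sqrt{mm_0})$. This exceeds $5m_0\delta$ when $m\ge11m_0$, so only $m\le11m_0$ matters.

For these kernels there is a common $\rho>0$ such that the replay inequality in (7) holds automatically when $s-s'\le\rho$. For $s-s'>\rho$, a change of size $\Delta$ is absorbed by increasing $m$ by $(2/\rho+11m_0)\Delta/\delta$. The optimal values of two members therefore differ by $O(\Delta)$. ∎

**Theorem 1.** Let Assumptions 1–2 hold, let $t\ge\tau$, and let $|\eta|\le\bar\eta$ on $[t-\tau,t]$.

(a) Let $\delta>0$, and let $M$ be any finite number with

$$M\ge\max\{R_{\mathcal C}(\theta,\delta)/\delta,\ 2/\ell\}. \tag{12}$$

Then Tuning A, and also Tuning B with this $M$, give

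$$|\hat w(t)-v(t)|\le6M\big(\delta+\tau\bar\eta/2\big). \tag{13}$$

For the exosystem (2), condition (12) reads $M\ge\max\{\gamma_S(\theta),2/\ell\}$.

(b) Let $\delta=0$, and let $w$ be generated by (2) with any $S$ and $D$. Then Tuning A, and also Tuning B with $M\ge\max\{\gamma_S(\theta),2/\ell\}$, give $\hat w(t)=w(t)$.

*Proof:* (a) Take $\mu$ from Lemma 1, so that $\|\mu\|\le M$. Write $\xi=F+\nu+Y$, with $F'=w$ and $Y'=\eta$. Since $\mu$ has mass zero, subtracting the constant $Y(s-\theta/2)$ gives $|(\mu*Y)(s)|\le M\theta\bar\eta/2$ on $I_t$. Also $\bar\eta\le M\ell\bar\eta/2$. Together with (6),

$$|\mu*\xi-v|\le E_0:=M(\delta+\tau\bar\eta/2)\quad\text{on }I_t .$$

By (3), the left side of the replay inequality is then at most $2\delta+E_0(s-s')$. So $(\mu,E_0/\delta,\delta)$ is feasible in Tuning A, and $(\mu,M,E_0/M)$ is feasible in Tuning B. In both cases (10) gives $|\hat w(t)-v(t)|\le5E_0+E_0$.

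(b) Here $\xi$ is the restriction of an element of $\mathcal W_S$. Lemma 1, applied with any positive noise level, supplies a kernel with $\mu*\xi=w$ and $\|\mu\|\le\gamma_S(\theta)$. It is feasible with $\beta=0$, and (10) gives the claim. ∎

**Remark 3.** When $\eta=0$, Tuning A has error at most $6\max\{R_{\mathcal C}(\theta,\delta),2\delta/\ell\}$ for all classes $\mathcal C$ at once. For the exosystems of [1] and $\ell=\theta$, Remark 2 reduces this to six times the benchmark. The amplitudes and the excitation level do not enter. Unlike [1], the observer does not identify $S$.

**Remark 4.** A noise bound requires some prior information. An observer that is exact for every sinusoid must return $\omega\delta$ on the record $\delta\sin\omega(s-t)$. That record can also be pure noise, and $\omega$ is arbitrary.

Tuning B also has a finite version. Let $\theta$ and $\ell$ be multiples of a step $h$, and fix $\Gamma\ge M$ with $\epsilon:=h\Gamma\le1/4$. Restrict $\mu$ to point masses at $0,h,\dots,\theta$, impose (7) only for $s,s'\in t-h\mathbb Z$, and replace the 5 in (8) by $5+35\epsilon$. Call the value of this finite linear program $\hat w_h(t)$. Its data are finitely many samples and cell integrals of $\xi$.

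**Theorem 2.** Let $M\ge\max\{(1+\epsilon)\gamma_S(\theta),2/\ell\}$, and suppose that

$$\|\phi'\|_{[0,\theta]}\le\Gamma\|\phi\|_{[0,\theta]}\qquad\text{for all }\phi\in\mathcal W_S . \tag{14}$$

Then, for every $F\in\mathcal W_S$,

$$|\hat w_h(t)-F'(t)|\le(6+35\epsilon)M\,\|\xi-F\|_{[t-\tau,t]} . \tag{15}$$

*Proof:* As in Lemma 3, $\hat w_h(t)$ is $(6+35\epsilon)M$-Lipschitz in the record. It therefore suffices to treat $\xi=F$. By shift invariance, (14) holds on every interval of length at least $\theta$.

For $\phi\in\mathcal W_S$, (14) gives

$$(1-\epsilon/2)\|\phi\|_{[t-\theta,t]}\le\max_{0\le j\le\theta/h}|\phi(t-jh)|.$$

Hence $|\phi'(t)|\le M\max_j|\phi(t-jh)|$. The Hahn–Banach theorem and shift invariance give a grid kernel $\mu^*$ with $\|\mu^*\|\le M$ and $\mu^**\phi=\phi'$ on $\mathcal W_S$. It is feasible with $\beta=0$, so $\hat w_h(t)\le F'(t)$.

Conversely, let $(\mu,M,\beta)$ satisfy the grid constraints. Put $\phi=F'-\mu*F\in\mathcal W_S$ and $\rho=\|\phi\|_{I_t}$. Rounding the endpoints to the nearest grid points gives, for all $s'\le s$ in $I_t$,

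$$\Big|\int_{s'}^s\phi\Big|\le2\beta+M\beta(s-s'+h)+h\rho . \tag{16}$$

Choose a subinterval of length $1/\Gamma\le\ell/2$ that contains a maximum point of $|\phi|$. By (14), the left side of (16) is then at least $\rho/(2\Gamma)$. Thus $(1/2-\epsilon)\rho\le(3+\epsilon)\Gamma\beta$, and so $\rho\le13\Gamma\beta$.

Substituting this into (16) shows that $(\mu,M,(1+7\epsilon)\beta)$ satisfies all the constraints (7). Comparing it with $(\mu^*,M,0)$ in Lemma 2 gives

$$(\mu*F)(t)+(5+35\epsilon)M\beta\ge F'(t).$$

Hence $\hat w_h(t)=F'(t)$. ∎

**Remark 5.** Erdélyi [15, Theorem 9.1] proved that, for real $\lambda_j$ and an absolute constant $c$, every $\phi=\sum_{j=1}^k a_je^{i\lambda_jt}$ satisfies

$$\|\phi'\|_{[0,1]}\le c\Big(108k^5+\sum_j\lambda_j^2\Big)^{1/2}\|\phi\|_{[0,1]} .$$

Repeated exponents follow by taking limits. Suppose $S$ has size at most $d$ and spectrum in $i[-\Omega,\Omega]$. Then $\gamma_S(\theta)$ and the least constant in (14) are both $O(d^{5/2}/\theta+\sqrt d\,\Omega)$. Thus $d$ and $\Omega$ suffice to choose $M$, $\Gamma$ and $h$, however close the frequencies are.

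## IV. Sharpness of the Noise Factor and of the Replay Window

In this section an *observer* is any map from records on a window of length $\tau$ to an estimate of $w$ at the end of the window. We take $\eta=0$. The proof uses Malgrange's approximation theorem for convolution equations.

**Lemma 4** ([16, Section 16.4]). Let $q$ be a nonzero compactly supported distribution on $\mathbb R$, and let $X$ be an open interval. Suppose that $G\in C^\infty(X)$ satisfies $(q*G)(t)=0$ whenever $t-\operatorname{supp}q\subset X$. Then $G$ is a limit in $C^\infty(X)$ of linear combinations of the functions $t^je^{zt}$ that are annihilated by convolution with $q$.

**Theorem 3.** Fix $\theta>0$ and $\delta>0$.

(a) Let $\tau=2\theta+\ell$ with $0<\ell<\theta$, and let $C<6$. There are $M\ge2/\ell$ and real matrices $S_1,S_2$ with $\gamma_{S_i}(\theta)\le M$ such that every observer has error greater than $CM\delta$ for some $w\in\mathcal V_{S_1}\cup\mathcal V_{S_2}$ and some noise $|\nu|\le\delta$.

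(b) Let $0<\tau<2\theta$, let $d\ge2$ be even, and put $M=2\pi d/\theta$. There are skew-symmetric $d\times d$ matrices $S_1,S_2$ with $\gamma_{S_i}(\theta)\le M$ such that every observer has error at least

$$d\cot\Big(\frac{\pi\tau}{4\theta}\Big)M\delta$$

for some $w\in\mathcal V_{S_1}\cup\mathcal V_{S_2}$ and some noise $|\nu|\le\delta$.

*Proof:* Suppose that $F_i\in\mathcal W_{S_i}$ and $|F_1-F_2|\le2\delta$ on the window. The record $(F_1+F_2)/2$ is consistent with both disturbances $F_i'$. One of the two errors is therefore at least $|F_1'-F_2'|/2$ at the end of the window. By scaling, it suffices to make the ratio of this end derivative of $F_1-F_2$ to its supremum large.

(a) We may assume $C\ge1$. Put $\kappa=\tau/\theta\in(2,3)$, and place the window at $[-\tau,0]$. By rescaling time, it is enough to treat $M=1$ and one sufficiently large $\theta$, with $\kappa$ fixed.

*Step 1: two pulses.* Fix $\epsilon\in(0,1)$ with $6/(1+5\epsilon)>C$. There are $A,B\in C_c^\infty(\mathbb R)$ such that

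$$|A'|\le1,\quad|B''|\le1,\quad\|2A+B\|_{(-\infty,0]}\le1+5\epsilon,\quad(2A+B)'(0)=6 . \tag{17}$$

To construct them, first take $B(t)=\frac12\max\{t+4,0\}^2$ for $t\le1$. Let $A$ vanish for $t\le-9/2$, and give it slope $1$ on $(-9/2,-4)$, slope $-1$ on $(-4,-\epsilon)$, and slope $1$ on $(-\epsilon,1)$.

Then $2A+B$ rises from $0$ to $1$ on $[-9/2,-4]$ and equals $\frac12(t+2)^2-1$ on $[-4,-\epsilon]$. It then increases to $1+4\epsilon$ at $t=0$, where its slope is $6$. Continue $A$ and $B$ to compactly supported functions with the same derivative bounds. Convolution with a narrow, even, nonnegative mollifier gives (17).

Choose $p$ so that both supports lie in $(-p/2,p/2)$, and let $Z$ denote delay by $p$.

*Step 2: two filters with small side lobes.* Take an even integer $N\ge\|A\|_{\mathbb R}+\|B\|_{\mathbb R}$, and set

$$P_1(z)=\frac1N\sum_{j=1}^N(-1)^jz^{2^j},\qquad P_2(z)=P_1(z^Q),\qquad Q=2^{N+1}.$$

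Write $U=P_1+P_2$ and $V=P_1P_2$. The coefficients of $NU$ and $N^2V$ lie in $\{0,\pm1\}$.

A nonzero integer is a difference of two powers of 2 in at most one way. Hence $NU(z)U(1/z)$ has constant coefficient $2$, and its other coefficients have modulus at most $1/N$.

Likewise, $NP_1(z)P_1(1/z)$ has constant coefficient $1$ and other coefficients of modulus at most $1/N$. Its exponents have modulus less than $Q/2$. It follows that $N^2V(z)V(1/z)$ also has constant coefficient $1$ and other coefficients of modulus at most $1/N$.

For a large delay $a$, put $c_0=p\deg P_2$ and $\theta=a+c_0$. Define kernels by

$$\mu_i*\phi=P_i(Z)\phi(\cdot-a).$$

They have norm 1 and mass zero. Their primitives $k_i(t)=\mu_i((-\infty,t])$ are supported in $[a,a+c_0]$, and $k_i*\phi'=\mu_i*\phi$.

*Step 3: a bounded signal with a steep end.* Define

$$G_1=NU(Z^{-1})A'(\cdot+a),\qquad G_2=-N^2V(Z^{-1})B''(\cdot+2a),$$

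$$G_0=(k_1+k_2)*G_1-k_1*k_2*G_2=NU(Z)U(Z^{-1})A+N^2V(Z)V(Z^{-1})B .$$

The functions $G_1$ and $G_2$ are sums of disjointly supported translates of $\pm A'$ and $\pm B''$, respectively. So both are bounded by 1. By Step 2, $G_0=2A+B$ on $(-p/2,p/2)$, and $|G_0|\le1$ elsewhere.

Each $G_j$ is supported within a distance of $-ja$ that does not depend on $a$. For large $a$, the sum $G=G_0+G_1+G_2$ therefore satisfies

$$\|G\|_{(-\infty,0]}\le1+5\epsilon,\qquad G'(0)=6 . \tag{18}$$

Let $\mathsf I$ be the unit mass at zero, and put $q=(\mathsf I-k_1)*(\mathsf I-k_2)$. In the expansion of $q*G$, each term is supported within a fixed distance $c_1$ of one of the points $-2a,-a,0,a,2a$. The terms near $0$ cancel by the definition of $G_0$. Thus $q*G=0$ for $|t|<a-c_1$.

Take $X=(-\tau-1,1)$. The support of $q$ contains $0$ and a point of $[2a,\infty)$. So $t-\operatorname{supp}q\subset X$ implies

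$$-(\kappa-2)a-\kappa c_0-1<t<1 .$$

Because $\kappa<3$, this range lies in $|t|<a-c_1$ for large $a$. Apply Lemma 4 and take real parts. By (18), we obtain a real exponential polynomial $\tilde G$ with

$$q*\tilde G=0,\qquad \tilde G'(0)>C\|\tilde G\|_{[-\tau,0]} . \tag{19}$$

*Step 4: two exosystems.* The Laplace transform of $k_i$ is $\hat k_i(s)=e^{-as}P_i(e^{-ps})/s$. Since $\hat k_2(0)=Q\hat k_1(0)$, the functions $1-\hat k_1$ and $1-\hat k_2$ do not both vanish at $0$.

A common zero $s\ne0$ must satisfy $P_1(e^{-ps})=P_2(e^{-ps})$. This equation has countably many solutions, independent of $a$. For each of them, $se^{as}=P_1(e^{-ps})$ holds for at most countably many $a$. We can thus choose $a$ so that there is no common zero, and so large that $\ell=(\kappa-2)\theta\ge2$.

Sorting the terms of $\tilde G$ by their exponents now gives $\tilde G=F_1-F_2$, where $F_i$ is a real exponential polynomial with $F_i=k_i*F_i$. Neither $F_i$ is zero, by (19) and $F_i'=\mu_i*F_i$.

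Let $S_i$ be the companion matrix of the minimal differential equation of $F_i$. The space $\mathcal V_{S_i}$ is spanned by $F_i$ and its derivatives, so $F_i\in\mathcal W_{S_i}$. Every $F\in\mathcal W_{S_i}$ satisfies $F'=k_i*F'=\mu_i*F$. Hence $\gamma_{S_i}(\theta)\le1$, and (19) proves (a).

(b) Rescale time so that $\theta=\pi$ and $M=2d$. Give $S_1$ the eigenvalues $\pm2i,\pm4i,\dots,\pm di$, and give $S_2$ the eigenvalues $\pm i,\pm3i,\dots,\pm(d-1)i$.

Bernstein's inequality states that $\|\phi'\|_{\mathbb R}\le d\|\phi\|_{\mathbb R}$ for trigonometric polynomials of degree at most $d$ [17]. Elements of $\mathcal W_{S_1}$ have period $\pi$, so $\gamma_{S_1}(\pi)\le d$. An element of $\mathcal W_{S_2}$ has the form $F=c+\phi$, where $\phi(t+\pi)=-\phi(t)$ and $c=(F(0)+F(\pi))/2$. Hence $\|\phi\|_{\mathbb R}\le2\|F\|_{[0,\pi]}$, and $\gamma_{S_2}(\pi)\le2d$.

The sum of the two spaces contains every real trigonometric polynomial of degree at most $d$. In particular it contains Videnskii's polynomial (see [17])

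$$G(t)=\mathsf T_d\Big(1-\frac{2\sin^2(t/2-\tau/4)}{\sin^2(\tau/4)}\Big).$$

Since $\tau<2\pi$, we have $\|G\|_{[0,\tau]}=1$ and $|G'(\tau)|=2d^2\cot(\tau/4)$. This proves (b). ∎

**Remark 6.** The matrices in part (a) are not restricted to imaginary spectrum. The best factor under that restriction, or for $\ell\ge\theta$, is not determined here. The threshold $2\theta$ is sharp under that restriction: by Theorem 1 and Remark 2, every window $\tau>2\theta$ gives the finite factor $6\max\{1,\theta/\ell\}$.

**Remark 7.** The benchmark must treat the channels separately. Let $D=I_n$, let $S_1$ be the chain $\dot w_1=0$, $\dot w_j=w_{j-1}/\theta$, and obtain $S_2$ by setting its last row to zero. If $S_i$ is known, averaging $w(t)-w(s)=S_i(F(t)-F(s))$ over $s\in[t-\theta,t]$ gives an observer with error at most $4\delta/\theta$. However, the first $n-1$ channels can agree under the two models while $F_n$ is $2\delta\mathsf T_n(2t/\tau-1)$ under one and $0$ under the other. Without knowledge of the model, the error is therefore at least $2n^2\delta/\tau$.

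## V. Prescribed-Time Control Law Design and Stability Analysis

Let $x_d$ be the reference, and let $e_x=x-x_d$.

**Assumption 3.** The matrix $g(x)$ has full row rank for all $x$. The reference $x_d$ is known and continuously differentiable.

Although [1] states a column rank condition, its closed-loop equation (51) also uses $gg^+=I$.

Given a deadline $T>0$, choose $\theta$, $\ell$ and a feedback period $H$ such that $T$ is a multiple of $H$ and $\tau+H\le T$. Put $s_i=iH$, and set $\hat w=0$ for $t<\tau$. Define the sliding variable

$$\sigma=y-x_d+e_I,\qquad e_I(t)=-\max\{1-t/T,0\}\,\big(y(0)-x_d(0)\big),$$

so that $\sigma(0)=0$. For $t\in[s_i,s_{i+1})$, apply

$$u=g^+(y)\Big(-f(y)+\dot x_d-\dot e_I-\hat w-\frac{\sigma(s_i)}H\Big). \tag{20}$$

**Theorem 4.** Let Assumptions 1–3 hold, and apply (20) with the observer (8) in each channel.

(a) In the noise-free setting of Theorem 1(b), the closed loop has a unique global solution for all initial states. For $t\ge T$,

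$$x=x_d,\qquad u=g^+(x_d)\big(\dot x_d-f(x_d)-w\big).$$

(b) In the setting of Theorem 1(a), local solutions exist. Along any solution with $|\eta|\le L\delta$, for $t\ge T$,

$$|e_x|\le(1+HK)\delta,\qquad|\dot e_x|\le2\Big(K+\frac1H\Big)\delta,\qquad K=6M\Big(1+\frac{L\tau}2\Big). \tag{21}$$

(c) In (b), every maximal solution is global and satisfies $|\eta|\le L\delta$ in each of the following cases.

1. The map $f$ is globally $L$-Lipschitz and $g$ is constant.
2. The quantities $x(0)$, $x_d$, $\dot x_d$, $w$, $M\delta$ and $\delta/H$ are bounded by a number $b$, and $L\delta<1$. Here $L$ is a constant that depends only on $b$, $T$, $f$ and $g$.

*Proof:* Put $z=\sigma-\nu=e_x+e_I$. Substituting (20) into (1) gives

$$\dot z=v-\hat w-\frac{z(s_i)+\nu(s_i)}H .$$

With $\vartheta=(t-s_i)/H\in[0,1]$, integration yields

$$z(t)=(1-\vartheta)z(s_i)-\vartheta\nu(s_i)+\int_{s_i}^t(v-\hat w). \tag{22}$$

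Suppose that $|v-\hat w|\le E$ on $[s_{i-1},t]$, or on $[0,t]$ if $i=0$. Equation (22) for the preceding period gives $|z(s_i)|\le\delta+HE$. For $i=0$ this follows from $z(0)=-\nu(0)$. Hence

$$|z(t)|\le\delta+HE,\qquad\frac{|\sigma(s_i)|}H\le E+\frac{2\delta}H,\qquad|\dot z(t)|\le2E+\frac{2\delta}H . \tag{23}$$

For $t\ge T$ we have $z=e_x$ and $s_{i-1}\ge T-H\ge\tau$.

(a) Here $\xi=x(0)+\int_0^tw$ does not depend on the input, and $\hat w=w$ for $t\ge\tau$ by Theorem 1(b). Thus (22) determines a unique global solution. Now apply (23) with $E=\delta=0$, and then (20).

(b) Between the switching times $s_i$ and $\tau$, the pair $(x,\,y-\xi)$ obeys a retarded functional differential equation. Its right side is continuous by Lemma 3, so local solutions exist from every continuous history [18, Chapter 2]. Theorem 1(a) gives $|v-\hat w|\le K\delta$ for $t\ge\tau$. Then (23) gives (21).

(c) In case 1, the bound $|\eta|\le L\delta$ is immediate. By (13) and (23), $x$ and $u$ are bounded on bounded intervals, so the solution continues for all time.

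In case 2, let $t^*\ge0$ be the supremum of the times $t$ such that the solution exists and $|\eta|\le1$ on $[0,t)$. Suppose that $t^*$ is finite. Before $t^*$ we have $|v|\le b+1$. Since $M\delta\le b$, the zero kernel is feasible in either tuning with $m\beta=b+1$. So (10) gives $|\hat w|\le5(b+1)$.

By (20) and (23), the signals $x$, $y$ and $u$ are then bounded by a number that depends only on $b$, $T$, $f$ and $g$. The solution therefore extends to $t^*$ and beyond. The same bounds hold at $t^*$, because they use $v$ only through its past integrals.

Local Lipschitz continuity now gives $|\eta|\le L\delta$ on $[0,t^*]$, with $L$ depending only on the same data. Since $L\delta<1$ and $\eta$ is right-continuous, $|\eta|\le1$ persists after $t^*$. This contradiction shows that $t^*=\infty$, and the bound $|\eta|\le L\delta$ holds throughout. ∎

**Remark 8.** Part (a) with Tuning A strengthens Theorem 3 of [1]. It removes the rank condition, the knowledge of $D$ and $d$, and the restriction on the spectrum. The settling time is prescribed, and the input does not chatter afterwards. Under the conditions of (b), any period $H\le1/M$ gives $|e_x|\le(7+3L\tau)\delta$.

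## VI. Examples

The examples are analytical. Both use Tuning A with $\ell=\theta$.

*Example 1:* Let $D=I_4$ and $S=\operatorname{diag}(\omega J,\omega J)$, where $J$ is the planar rotation by $\pi/2$. Every trajectory of (2) stays in a fixed plane, so the rank condition of [1] fails for every initial state. Theorem 4(a) still gives exact noise-free tracking from time $T$. If $\omega\theta\ge2\pi$, then $\gamma_S(\theta)=\omega$. The observer error under noise is then at most $6\omega(\delta+3\theta\bar\eta/2)$, for any amplitude and without knowledge of $\omega$.

*Example 2:* Let $\mathcal C$ be the class of $\Lambda$-Lipschitz disturbances, and let $\eta=0$ and $\delta>0$. A difference quotient with step $h\le\theta$ has error at most $2\delta/h+\Lambda h/2$. So $R_{\mathcal C}(\theta,\delta)\le2\sqrt{\Lambda\delta}$ whenever $\theta\ge2\sqrt{\delta/\Lambda}$. The observer of Example 1, unchanged, then has error at most $12\sqrt{\Lambda\delta}$. This is the order of accuracy of the differentiator in [7], obtained from knowledge of $\delta$ in place of $\Lambda$.

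## VII. Conclusion

Experience replay can be posed as a linear program that needs no excitation condition. For fully actuated plants with exact measurements, it rejects the output of every linear exosystem from a prescribed time on. Given the noise level and a window of length $2\theta+\ell$, its error is within a factor 6 of the channelwise benchmark for time $\theta$, apart from the floor $2\delta/\ell$ and the model-mismatch term. For $\ell<\theta$ this factor is optimal over all linear exosystems, and below a window of $2\theta$ no constant factor exists. The best factor for purely harmonic exosystems and the extension to underactuated plants remain open.
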